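# A Short Proof of Synchronization for Identical Boundary-Actuated Semilinear Systems over Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrante, Casadei, and Prieur proved a criterion for exponential synchronization of identical semilinear systems on a Hilbert space, coupled at the boundary over a connected undirected graph. It requires a well-posed network, a globally Lipschitz nonlinearity obeying an incremental quadratic constraint, and a common coercive solution to one operator inequality per nonzero Laplacian eigenvalue. We give a shorter proof under the same hypotheses. A sliding time average shows that a single quadratic form on trajectories is nonpositive on the Laplacian modes of the synchronization error. Parseval's identity then gives the decay estimate. No regularity theory for the nonlinear equation and no approximation of initial data are needed.

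*Index Terms:* Synchronization, boundary control, semilinear evolution equations, dissipation inequalities.

## I. Introduction

Synchronization of identical, diffusively coupled agents is often studied by splitting the network along the eigenvectors of the graph Laplacian [1]. A nonlinearity couples the resulting modes, and incremental conditions are a standard way to control it. For finite-dimensional agents, see [2], [3].

For infinite-dimensional agents coupled at the boundary, the interconnection enters through the domain of an unbounded operator. Linear parabolic networks are considered in [4], [5], and an input-output theory for linear agents is developed in [6]. Semilinear agents on a general Hilbert space are treated by Ferrante, Casadei, and Prieur [7]. Their main result, [7, Proposition 2], is the subject of this note. We know of no proof of it other than theirs.

That proof has to overcome two obstacles. First, the operator inequalities hold only on the domain of the dynamics, to which a solution need not belong. In [7, Proposition 1 and Theorem 1], this is handled by a regularity theorem for semilinear equations in reflexive spaces, an almost-everywhere chain rule, and a density argument based on continuous dependence on initial data. Second, the incremental constraint concerns agents, whereas the operator inequalities concern modes. In [7, Lemmas 1 and 2], the two are linked by an operator Kronecker calculus and an identity over all pairs of agents, adapted from [3].

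Our proof needs neither construction:

i) We average a given solution over a short time window. By the definition of solution, the average lies in the domain and solves a forced *linear* equation classically. The operator inequalities allow arbitrary forcing, so they apply directly.

ii) We use the incremental constraint only between each agent and the network mean. This leaves one extra mode, whose contribution has the right sign by the operator inequality at the zero state.

The individual tools are known. Sliding (Steklov) averages are classical in parabolic theory [8]. Comparison with the nonlinearity at the mean is used by Arcak for ordinary differential equations [2, proof of Theorem 4]. Our quadratic form expresses a dissipation inequality in the sense of Willems [9]; see [10] for linear infinite-dimensional systems. The Lyapunov functional and the diagonalization of the Laplacian are those of [7]. The contribution is the shorter argument obtained by combining these tools.

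Section II fixes the setting. Section III states and proves the result. Section IV recovers the criterion of [7] for hyperbolic systems. The Appendix proves the textbook existence statement that we use.

## II. Basic Notions and Preliminaries

*1) Notation:* All vector spaces are real and all operators are linear. We write $|\cdot|$ for the norm, $d(x,\mathcal S)$ for the distance from $x$ to $\mathcal S$, $\mathscr L(X,Y)$ for the bounded operators from $X$ to $Y$, and $\star$ for the adjoint. Direct sums of Hilbert spaces carry the sum inner product. A selfadjoint $P\in\mathscr L(X)$ is *coercive* with constant $\varepsilon>0$ if $\langle Px,x\rangle\ge\varepsilon|x|^2$ for all $x$. For a possibly unbounded operator, $\Upsilon\preceq0$ means that $\langle\xi,\Upsilon\xi\rangle\le0$ on $\operatorname{dom}\Upsilon$. A *quadratic form* is a map $J(a)=b(a,a)$ with $b$ bilinear; no sign is assumed.

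*2) Graph theory:* Let $L=(\ell_{ij})$ be the Laplacian of a weighted graph on $n\ge2$ nodes.

**Assumption 1.** The graph is undirected and connected. Thus there is an orthogonal matrix $T$, with all entries of its first column equal to $1/\sqrt n$, such that

$$
T^\top LT=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1=0,\quad \lambda_2,\dots,\lambda_n>0. \tag{1}
$$

This is [7, Assumption 1], since (1) with $T$ orthogonal forces $L=L^\top$.

The *modes* of elements $a_1,\dots,a_n$ of a vector space are

$$
\hat a_k:=\sum_{i=1}^nT_{ik}a_i,\qquad k=1,\dots,n.
$$

Every quadratic form satisfies Parseval's identity:

$$
\sum_kJ(\hat a_k)=\sum_{i,j}(TT^\top)_{ij}\,b(a_i,a_j)=\sum_iJ(a_i). \tag{2}
$$

*3) Abstract dynamical systems:* Let $\mathcal A$ be an operator on a Hilbert space $\mathcal Z$, and let $F\colon\mathcal Z\to\mathcal Z$ be continuous. For the system

$$
\dot x=\mathcal Ax+F(x) \tag{3}
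$$

we use the same notions of solution and stability as [7].

**Definition 1.** A *solution* to (3) is a continuous function $\varphi$, defined on an interval of $[0,\infty)$ containing $0$, such that for every $t$ in that interval

$$
\int_0^t\varphi(s)\,ds\in\operatorname{dom}\mathcal A,\qquad
\varphi(t)=\varphi(0)+\mathcal A\int_0^t\varphi(s)\,ds+\int_0^tF(\varphi(s))\,ds. \tag{4}
$$

It is *maximal* if it has no proper extension, and *complete* if it is defined on $[0,\infty)$.

**Definition 2.** A closed set $\mathcal S$ is *globally exponentially stable* for (3) if there are $\kappa,\lambda>0$ such that every maximal solution $\varphi$ is complete and obeys $d(\varphi(t),\mathcal S)\le\kappa e^{-\lambda t}d(\varphi(0),\mathcal S)$ for all $t\ge0$.

The following classical fact is needed only for the completeness requirement in Definition 2. Its proof is in the Appendix.

**Proposition 1.** *If $\mathcal A$ generates a strongly continuous semigroup and $F$ is globally Lipschitz, then (3) has exactly one maximal solution from each initial state, and this solution is complete.*

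## III. Synchronization of Abstract Systems Coupled at the Boundary

Consider $n$ identical agents under diffusive coupling:

$$
\dot x_i=\mathfrak Ax_i+\mathfrak Ef(\mathfrak Qx_i),\qquad
\mathfrak Bx_i=Bu_i,\qquad
u_i=K\sum_{j=1}^n\ell_{ij}\mathfrak Cx_j. \tag{5}
$$

Here $\mathcal X,\mathcal Q,\mathcal E$ are Hilbert spaces and $\mathcal U$ is a vector space. The operators $\mathfrak A,\mathfrak B,\mathfrak C$ are defined on (at least) $\operatorname{dom}\mathfrak A\subset\mathcal X$ and take values in $\mathcal X,\mathcal U,\mathbb R^{n_y}$, respectively. The remaining data are $\mathfrak Q\in\mathscr L(\mathcal X,\mathcal Q)$, $\mathfrak E\in\mathscr L(\mathcal E,\mathcal X)$, an operator $B\colon\mathbb R^{n_u}\to\mathcal U$, a gain $K\in\mathbb R^{n_u\times n_y}$, and a map $f\colon\mathcal Q\to\mathcal E$.

The network (5) is understood as system (3) on $\mathcal X^n$, with $(\mathcal A\mathbf x)_i=\mathfrak Ax_i$, $F(\mathbf x)_i=\mathfrak Ef(\mathfrak Qx_i)$, and

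$$
\operatorname{dom}\mathcal A=\Big\{\mathbf r\in(\operatorname{dom}\mathfrak A)^n:\ \mathfrak Br_i=BK\sum_j\ell_{ij}\mathfrak Cr_j\ \text{ for all } i\Big\}.
$$

Multiply the $i$-th boundary condition by $T_{ik}$ and sum over $i$. Since $\sum_iT_{ik}\ell_{ij}=\lambda_kT_{jk}$ by (1), we obtain

$$
\mathbf r\in\operatorname{dom}\mathcal A\quad\Longrightarrow\quad
\hat r_k\in D_k:=\operatorname{dom}\mathfrak A\cap\ker(\mathfrak B-\lambda_kBK\mathfrak C). \tag{6}
$$

**Assumption 2.** The map $f$ is globally Lipschitz. Moreover, there is a selfadjoint operator $\mathcal K=\left[\begin{smallmatrix}\mathcal K_{11}&\mathcal K_{12}\\ \mathcal K_{12}^\star&\mathcal K_{22}\end{smallmatrix}\right]\in\mathscr L(\mathcal Q\oplus\mathcal E)$ such that

$$
\left\langle\begin{bmatrix}\zeta_1-\zeta_2\\ f(\zeta_1)-f(\zeta_2)\end{bmatrix},
\mathcal K\begin{bmatrix}\zeta_1-\zeta_2\\ f(\zeta_1)-f(\zeta_2)\end{bmatrix}\right\rangle\ge0
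\qquad\forall\,\zeta_1,\zeta_2\in\mathcal Q. \tag{7}
$$

**Assumption 3.** The network is well posed, that is, $\mathcal A$ generates a strongly continuous semigroup on $\mathcal X^n$.

**Theorem 1** ([7, Proposition 2])**.** *Under Assumptions 1–3, let $\alpha,\tau>0$, and let $P\in\mathscr L(\mathcal X)$ be selfadjoint and coercive with constant $\varepsilon$. Suppose that, for $k=2,\dots,n$,*

$$
\Upsilon_k:=\begin{bmatrix}
P\mathfrak A+\frac\tau2\mathfrak Q^\star\mathcal K_{11}\mathfrak Q+\frac\alpha2P& P\mathfrak E+\frac\tau2\mathfrak Q^\star\mathcal K_{12}\\[2pt]
\frac\tau2\mathcal K_{12}^\star\mathfrak Q&\frac\tau2\mathcal K_{22}
\end{bmatrix}\preceq0,\qquad \operatorname{dom}\Upsilon_k:=D_k\oplus\mathcal E. \tag{8}
$$

*Then $\mathcal S:=\{\mathbf x\in\mathcal X^n:x_1=\dots=x_n\}$ is globally exponentially stable for (5). Specifically, every maximal solution is complete and satisfies*

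$$
d(\mathbf x(t),\mathcal S)\le\sqrt{\|P\|/\varepsilon}\;e^{-\alpha t/2}\,d(\mathbf x(0),\mathcal S)\qquad\forall\,t\ge0. \tag{9}
$$

*Proof.* Put $V(z):=\langle Pz,z\rangle$ and $q(z,g):=\langle(\mathfrak Qz,g),\mathcal K(\mathfrak Qz,g)\rangle$. Written out and multiplied by $2$, condition (8) reads

$$
2\langle Pz,\mathfrak Az+\mathfrak Eg\rangle+\alpha V(z)+\tau q(z,g)\le0
\qquad\forall\,z\in D_k,\ g\in\mathcal E,\ k\ge2. \tag{10}
$$

Fix $t>0$. On continuous paths $(z,g)\colon[0,t]\to\mathcal X\oplus\mathcal E$, define the quadratic form

$$
J(z,g):=e^{\alpha t}V(z(t))-V(z(0))+\tau\int_0^te^{\alpha s}q(z(s),g(s))\,ds.
$$

It involves only bounded operators, so it is continuous under uniform convergence.

Let $\mathbf x$ be a maximal solution, which is complete by Proposition 1. Set

$$
\bar x:=\frac1n\sum_ix_i,\qquad z_i:=x_i-\bar x,\qquad g_i:=f(\mathfrak Qx_i)-f(\mathfrak Q\bar x).
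$$

*Step 1: $J(\hat z_k,\hat g_k)\le0$ for every $k$.* For $k=1$, this holds because $\hat z_1=0$ and because (10) at $z=0$ gives $q(0,\cdot)\le0$.

Let $k\ge2$. Then $\sum_iT_{ik}=0$, so the terms containing $\bar x$ cancel in $\hat z_k$ and $\hat g_k$. Taking the $k$-th mode of (4) and using (6), we get for all $s\ge0$

$$
\int_0^s\hat z_k\in D_k,\qquad
\hat z_k(s)=\hat z_k(0)+\mathfrak A\int_0^s\hat z_k+\mathfrak E\int_0^s\hat g_k. \tag{11}
$$

For $\delta>0$, introduce the sliding averages

$$
z^\delta(s):=\frac1\delta\int_s^{s+\delta}\hat z_k,\qquad
g^\delta(s):=\frac1\delta\int_s^{s+\delta}\hat g_k.
$$

The function $z^\delta$ is continuously differentiable. Subtracting (11) at $s$ from (11) at $s+\delta$ shows that $z^\delta(s)\in D_k$ and $\dot z^\delta=\mathfrak Az^\delta+\mathfrak Eg^\delta$. The fundamental theorem of calculus and (10) therefore give

$$
J(z^\delta,g^\delta)=\int_0^te^{\alpha s}\Big(2\langle Pz^\delta,\mathfrak Az^\delta+\mathfrak Eg^\delta\rangle+\alpha V(z^\delta)+\tau q(z^\delta,g^\delta)\Big)ds\le0.
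$$

Since $(\hat z_k,\hat g_k)$ is continuous, its averages converge to it uniformly on $[0,t]$ as $\delta\to0$. Hence $J(\hat z_k,\hat g_k)\le0$.

*Step 2: Summation.* By (7), $q(z_i,g_i)\ge0$ at all times. Together with (2) and Step 1, this yields

$$
e^{\alpha t}\sum_iV(z_i(t))-\sum_iV(z_i(0))\ \le\ \sum_iJ(z_i,g_i)\ =\ \sum_kJ(\hat z_k,\hat g_k)\ \le\ 0.
$$

The orthogonal projection of $\mathbf x$ onto $\mathcal S$ is $(\bar x,\dots,\bar x)$, so $d(\mathbf x,\mathcal S)^2=\sum_i|z_i|^2$. The bounds $\varepsilon|z|^2\le V(z)\le\|P\||z|^2$ now give (9). ∎

**Remark 1.** Averaging does not commute with $f$, so averaged signals need not satisfy the incremental constraint. This causes no difficulty. Inequality (10) holds for every $g\in\mathcal E$, and (7) is applied only to the original signals.

**Remark 2.** Steps 1 and 2 use neither the semigroup nor the Lipschitz constant. Suppose that Assumption 3 is dropped, that $f$ is merely continuous and satisfies (7), and that the other hypotheses are kept. Then every solution still obeys (9) on its interval of definition. The proof applies with small $\delta$ whenever $t<\sup\operatorname{dom}\mathbf x$, and a right endpoint is covered by continuity. In this generality we make no claim about existence or completeness.

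## IV. Application to Semilinear Hyperbolic Systems

We now check that Theorem 1 gives the hyperbolic criterion of [7]. The weight and the computation are taken from that paper, and this section plays no part in the proof above.

Consider, for $\chi\in(0,1)$ and $x_i(t,\chi)\in\mathbb R^{n_p}$, the network

$$
\begin{aligned}
&\partial_tx_i+S\,\partial_\chi x_i+Eh(Qx_i)=0,\\
&x_i(t,0)=Hx_i(t,1)+BK\sum_j\ell_{ij}x_j(t,1).
\end{aligned} \tag{12}
$$

Here $S$ is diagonal and positive definite, and $E,Q,H,B,K$ are matrices of compatible sizes. We assume that there are matrices $G_{12}$ and $G_{22}\prec0$ such that all increments $\Delta\zeta=\zeta_1-\zeta_2$, $\Delta h=h(\zeta_1)-h(\zeta_2)$ satisfy

$$
2\Delta\zeta^\top G_{12}\Delta h+\Delta h^\top G_{22}\Delta h\ge0. \tag{13}
$$

System (12) has the form (5) on $\mathcal X=L^2((0,1);\mathbb R^{n_p})$. The operator $\mathfrak A=-S\,d/d\chi$ is defined on $H^1((0,1);\mathbb R^{n_p})$, the boundary operators are $\mathfrak Br=r(0)-Hr(1)$ and $\mathfrak Cr=r(1)$, and $\mathfrak Q,\mathfrak E,f$ act pointwise on $L^2$ spaces as $Q,-E,h$.

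Inequality (13) gives $\lambda_{\min}(-G_{22})|\Delta h|\le2\|G_{12}\||\Delta\zeta|$. Hence Assumption 2 holds with $\mathcal K_{11}=0$, $\mathcal K_{12}=G_{12}$, and $\mathcal K_{22}=G_{22}$. Assumption 3 holds because a linear transport system with constant positive speeds and boundary condition $\mathbf x(t,0)=M\mathbf x(t,1)$ generates a strongly continuous semigroup on $L^2$ for every matrix $M$ [11, Appendix A].

Let $\underline\lambda$ and $\overline\lambda$ be the smallest and largest of $\lambda_2,\dots,\lambda_n$. The symbol $\bullet$ denotes a block determined by symmetry.

**Corollary 1** ([7, Proposition 3])**.** *Let Assumption 1 and (13) hold. Suppose that a diagonal matrix $R\succ0$ and scalars $\mu,\tau>0$ satisfy*

$$
\begin{bmatrix}-e^{-\mu}R&(H+\varrho BK)^\top R\\ \bullet&-R\end{bmatrix}\preceq0,\qquad\varrho\in\{\underline\lambda,\overline\lambda\}, \tag{14}
$$

$$
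\Phi(\chi):=\begin{bmatrix}-\mu e^{-\mu\chi}R&-e^{-\mu\chi}S^{-1}RE+\tau Q^\top G_{12}\\ \bullet&\tau G_{22}\end{bmatrix}\prec0,\qquad\chi\in\{0,1\}. \tag{15}
$$

*Then $\mathcal S$ is globally exponentially stable for (12).*

*Proof.* The two matrices are affine in $\varrho$ and in $e^{-\mu\chi}$, respectively. Thus (14) holds at $\varrho=\lambda_k$ for all $k\ge2$, and $\Phi\preceq-\eta I$ on $[0,1]$ for some $\eta>0$.

Let $P$ be multiplication by $e^{-\mu\chi}S^{-1}R$, which is selfadjoint and coercive. For $k\ge2$, $z\in D_k$, and $g\in\mathcal E$, integration by parts gives

$$
2\langle Pz,\mathfrak Az+\mathfrak Eg\rangle+\tau q(z,g)
=z(0)^\top Rz(0)-e^{-\mu}z(1)^\top Rz(1)
+\int_0^1\begin{bmatrix}z\\ g\end{bmatrix}^{\!\top}\Phi\begin{bmatrix}z\\ g\end{bmatrix}d\chi.
$$

Since $z(0)=(H+\lambda_kBK)z(1)$, the Schur complement of (14) shows that the boundary contribution is nonpositive. The integral is at most $-\eta|z|^2$. Hence (10) holds with $\alpha=\eta/\|P\|$, and Theorem 1 applies. ∎

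**Remark 3.** Set $W=R^{-1}$, $Y=KW$, and $\sigma=1/\tau$. Congruence of (14) by $\operatorname{diag}(W,W)$ and of (15) by $\operatorname{diag}(W,\sigma I)$ gives the design inequalities of [7, Corollary 1], so that result follows as well.

## V. Conclusion

We have proved the synchronization criterion of [7] under its original hypotheses by means of a time average and Parseval's identity. Semigroup theory enters only to ensure that solutions exist for all time. As in [7], the Laplacian must be orthogonally diagonalizable, so directed graphs are not covered.

## Appendix

The following argument is standard; compare [13, Section 3.1] and [12, Section 6.1]. It uses only these basic properties of a strongly continuous semigroup $\mathscr T$ with generator $\mathcal A$ [12, Section 1.2]:

- $\|\mathscr T(t)\|$ is bounded on bounded intervals.
- $\frac d{dt}\mathscr T(t)v=\mathscr T(t)\mathcal Av$ for $v\in\operatorname{dom}\mathcal A$.
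- The graph of $\mathcal A$ is closed and contains $\Gamma(r,v):=\big(\int_0^r\mathscr T(s)v\,ds,\ \mathscr T(r)v-v\big)$ for all $r\ge0$ and $v\in\mathcal Z$.

*Proof of Proposition 1.* Fix $x_0\in\mathcal Z$ and $t_1>0$. For a continuous $w\colon[0,t_1]\to\mathcal Z$, let

$$
\varphi_w(t):=\mathscr T(t)x_0+\int_0^t\mathscr T(t-s)w(s)\,ds.
$$

By Fubini's theorem,

$$
\Big(\int_0^t\varphi_w,\ \ \varphi_w(t)-x_0-\int_0^tw\Big)=\Gamma(t,x_0)+\int_0^t\Gamma(t-s,w(s))\,ds.
$$

The right-hand side lies in the graph of $\mathcal A$, a closed subspace. So $\varphi_w$ satisfies (4) with $w$ in place of $F\circ\varphi$.

It is the only continuous function starting at $x_0$ that does so. Indeed, the integral $y$ from $0$ of the difference of two such functions satisfies $\dot y=\mathcal Ay$ and $y(0)=0$. Then $s\mapsto\mathscr T(t-s)y(s)$ has zero derivative, and $y(t)=0$.

The solutions to (3) on $[0,t_1]$ starting at $x_0$ are therefore exactly the fixed points of $\varphi\mapsto\varphi_{F\circ\varphi}$ in $C([0,t_1];\mathcal Z)$. Choose $c>\operatorname{Lip}(F)\sup_{t\le t_1}\|\mathscr T(t)\|$. The map is a contraction for Bielecki's norm $\max_te^{-ct}|\varphi(t)|$, so it has exactly one fixed point. Since $t_1$ is arbitrary, these fixed points define a complete solution that extends every solution starting at $x_0$. ∎
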